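\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}

\newtheorem{thm}{Theorem}[section]
\newtheorem{Proposition}[thm]{Proposition}
\newtheorem{Lemma}[thm]{Lemma}
\newtheorem{Corollary}[thm]{Corollary}
\newtheorem{Assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[thm]{Definition}

\title{Exponential observers for neural fields\\ from one scalar measurement and a weak probe}
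\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online estimation of the whole, infinite-dimensional state of a neural field from one scalar measurement, such as the average potential. The model and its input are known, the kernel is bounded, and the sigmoid is real-analytic with maximal slope $s$. A periodic probe of arbitrarily small amplitude is added to a sufficiently smooth stimulus, along finitely many spatial profiles that include the constant one. The profiles, the kernel and the sensor determine a hidden part $H$ of the connectivity operator. For a symmetric kernel, let $\kappa\ge0$ be the top of the spectrum of $H$. We prove that a sampled Luenberger observer with fixed gains converges globally at any positive rate below $1-s\kappa$, in units of the membrane rate. If the sigmoid vanishes and is steepest at the origin, no estimator with finite noise gain can guarantee a rate above $1-s\kappa$ with arbitrarily weak probes. For the orientation model of the visual cortex, three profiles give $H=0$ for every kernel, symmetric or not, whose total outgoing weights are nonzero. The supremum of the attainable rates is then the membrane rate, however strong the coupling. We give no bound on the size of the gains.
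\end{abstract}

\section{Introduction}

Monitoring cortical activity, or acting on it by feedback, requires a real-time estimate of that activity. The activity is distributed in space, whereas an electrode returns one number at each time. A basic question is therefore whether a model of the dynamics can make up for the missing spatial information.

We address this question for neural field equations \cite{WC,Amari}, which include standard models of orientation tuning in the primary visual cortex V1 \cite{BY,BBT}. Annabi, Pomet, Prandi and Sacchelli \cite{APPS} posed the problems of observability and observer design for such an equation, with its spatial average as the output. They treated a kernel of rank three, for which the field reduces to an ordinary differential equation in $\R^3$. They found that observability comes from the nonlinearity of the sigmoid together with changes in the orientation of the stimulus. Their observer relies on an explicit inversion of the map formed by the output and three of its derivatives, which is specific to that reduction.

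This paper treats the full equation with a general bounded kernel. We assume that the sigmoid is analytic, and we allow a small periodic probe to be added to the stimulus. The probe acts along finitely many spatial profiles, one of which is constant. In V1 these are the three profiles of \cite{APPS}. From the profiles, the kernel and the sensor we define a subspace $\cO$ of visible spatial modes. We then prove three results.
\begin{itemize}
\item Every visible mode of the potential or of the firing rate is approximated, in $C^1$ on bounded sets, by \emph{linear} combinations of output samples. The coefficients do not depend on the ongoing stimulus, within a bounded class of $C^3$ signals (Theorem~\ref{thm:read}).
\item These combinations cancel the visible part of the coupling in the error equation. This gives a globally exponentially convergent observer under a spectral condition on the hidden part alone (Theorem~\ref{thm:obs}). In V1 the hidden part is zero under a mild nondegeneracy condition, so the field may be multistable or oscillatory and may have any number of unstable modes.
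\item The resulting bound on the rate is sharp among all estimators with finite noise gain and arbitrarily weak probes. This holds when the hidden part is zero, and also when the kernel is symmetric and the sigmoid is centered (Theorem~\ref{thm:opt}). In the second case we obtain a necessary and sufficient condition for exponential estimation by weak probing (Corollary~\ref{cor:threshold}).
\end{itemize}

The closest result on observers for nonlinear infinite-dimensional fields is that of Brivadis, Chaillet and Auriol \cite{BCA}. It allows delays and partly unknown kernels, but one population is measured at every point and the other is assumed contracting. Bombach and Ragni \cite{BR} study stabilizability and the dual observability problem for the linearized field on thick sets. For finite networks, observers have been obtained from matrix inequalities \cite{AK,Chong,GPKB}. Annabi \cite{An} relaxes these inequalities by reconstructing the derivative of the output and injecting it to cancel part of the coupling, of rank at most the number of outputs. We use the same principle of cancellation, and reach arbitrary rank with one output. To our knowledge, no convergent observer from finitely many measurements was known for non-contracting fields with general kernels.

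Several other ideas are borrowed. The use of an injected signal to create a virtual measurement was formalized in \cite{Combes}. Observability of finite recurrent networks was characterized in \cite{AS}, and generic inputs are universal for finite-dimensional analytic systems \cite{Su}. Our excitation condition is a variant of the observable signals of Kuksin, Nersesyan and Shirikyan \cite{KNS}, who use irregularity in time to prove controllability of linearized PDEs. We apply that device to the linear equation which transports functionals of the state. This is what makes the approximation uniform in the state and in the stimulus.

Section~\ref{sec:model} describes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:prelim} collects auxiliary lemmas. Observability is proved in Section~\ref{sec:read}. Convergence of the observer and optimality of its rate are proved in Section~\ref{sec:conv}. Section~\ref{sec:ex} computes the threshold in examples.

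\section{The model}\label{sec:model}

\subsection{General neural field}

Let $(\Omega,\mu)$ be a nonatomic probability space, for instance a cortical domain with its normalized area. The state space is $X=L^\infty(\Omega)$. Taking the membrane time constant as the unit of time, we consider
\begin{equation}\label{eq:field}
\partial_tV=f(V)+u(t),\qquad f(V)=-V+J\sigma(V),\qquad y=h(V)=\int_\Omega cV\,d\mu .
\end{equation}
Here $c\in L^2(\Omega)$ describes the sensor, with $c=1$ for the spatial average, and
\[
(Jv)(x)=\int_\Omega j(x,x')v(x')\,d\mu(x'),\qquad j\in L^\infty(\Omega\times\Omega).
\]
The operator $J$ is compact on $L^2$. With $M=\|j\|_\infty$, it satisfies $\|Jv\|_\infty\le M\|v\|_2$. The following assumption is in force throughout.

\begin{Assumption}\label{ass:sigma}
The function $\sigma:\R\to[-1,1]$ is real-analytic, nondecreasing and nonconstant, and $s:=\sup\sigma'$ is finite.
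\end{Assumption}

This covers the logistic function and $\tanh$, with any gain and threshold. We call $\sigma$ \emph{centered} if $\sigma(0)=0$ and $\sigma'(0)=s$, as is assumed in \cite{APPS}. Since $f$ is globally Lipschitz on $X$, equation \eqref{eq:field} has unique global solutions for every continuous input $u$.

The input is the sum of a background stimulus $I$ and a probe $p$:
\begin{equation}\label{eq:input}
u(t)=I(t)+p(t)\cdot b,\qquad p(t)\cdot b=\sum_{i=0}^m p_i(t)\,b_i,\qquad b_0=1,\quad b_1,\dots,b_m\in X.
\end{equation}
The case $m=0$ is allowed. For $k\in\N=\{0,1,\dots\}$ and $L\ge0$, the background ranges over
\[
\cB_{k,L}=\bigl\{I\in C^{k+3}([0,\infty),X):\ \|I^{(n)}(t)\|_\infty\le L\ \text{ for } t\ge0,\ 0\le n\le k+3\bigr\}.
\]
Its spatial structure is arbitrary. The reader may take $k=0$. Larger values serve only to make the probe small in $C^k$.

In the \emph{V1 model}, each point has a preferred orientation $\theta_x$ and a bounded selectivity $r_x$, and
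\begin{equation}\label{eq:V1}
b(x)=(1,\ r_x\cos2\theta_x,\ r_x\sin2\theta_x).
\end{equation}

\paragraph{Notation.}
We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2$, $J^*$ for the adjoint of $J$, and $B_R$ for the closed ball of radius $R$ in $X$. Operator norms are taken on $L^2$. Once the probe is fixed, $\Phi^I_t:X\to X$ denotes the flow of \eqref{eq:field}--\eqref{eq:input} from time $0$ to time $t$.

\subsection{The hidden part of the connectivity}

\begin{Definition}\label{def:hidden}
Let $\cA$ be the smallest closed subalgebra of $X$ that contains $b_0,\dots,b_m$ and is invariant under $J$. The \emph{visible space} $\cO$ is the smallest closed subspace of $L^2$ that contains $J^*c$ and is invariant under $J^*$ and under multiplication by elements of $\cA$. With $P$ the orthogonal projector onto $\cO$, the \emph{hidden part} of $J$ is
\[
H=J(1-P).
\]
\end{Definition}

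Without the multiplications, $\cO$ would be the closed span of $J^*c,J^{*2}c,\dots$, as in Kalman's criterion. That span is a single line if $c=1$ and $J^*1$ is a nonzero constant. The multiplications are the contribution of the nonlinearity. The algebra $\cA$ is a continuum version of the coarsest equitable partition compatible with the profiles; see \cite{RJME,GR} for this notion in network control and for graphons.

If $J$ is symmetric, then $P$ commutes with $J$, and $H$ is compact and self-adjoint. We set
\begin{equation}\label{eq:lambda}
\kappa=\begin{cases}\max\operatorname{spec}H&\text{if }J=J^*,\\ \|H\|&\text{otherwise,}\end{cases}
\qquad\qquad \lambda_*=1-s\kappa .
\end{equation}
Since $L^2$ is infinite-dimensional, $\kappa\ge0$ in both cases.

\begin{Proposition}\label{prop:V1}
Suppose that $J^*c\ne0$ almost everywhere, and that $j(x,x')=j_0(x,b(x'))$ for a bounded measurable function $j_0$. Then $H=0$, so $\lambda_*=1$. If moreover every element of $L^2$ is a measurable function of $b$, then $\cO=L^2$.
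\end{Proposition}

When V1 is parametrized by $(r,\theta)$ with $r>0$ almost everywhere, as in \cite{APPS}, the map \eqref{eq:V1} is injective outside a null set. Every kernel then has the required form and $\cO=L^2$. For the average output, the only hypothesis is that the total outgoing weight $\int j(x,x')\,d\mu(x)$ is nonzero for almost every $x'$. For the kernel of \cite{APPS} this is the condition $J_0\ne0$.

\section{Statement of the results}\label{sec:results}

\subsection{Observability}

\begin{Definition}
A function $p$ of class $C^k$ from an interval to $\R^{m+1}$ is \emph{$k$-exciting} if there is a dense set of times at which none of the functions $\xi\cdot p^{(k)}$, $\xi\in\R^{m+1}\setminus\{0\}$, is differentiable.
\end{Definition}

This condition does not involve the amplitude. By Lemma~\ref{lem:exciting}, for all $a,\Delta>0$ it holds for the $\Delta$-periodic probe
\begin{equation}\label{eq:probe}
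p_i(t)=a\sum_{\substack{n\ge0\\ n\equiv i \bmod (m+1)}}2^{-n(k+1/2)}\cos\bigl(2^n\,2\pi t/\Delta\bigr),\qquad i=0,\dots,m.
\end{equation}
The observer will need only a finite part of this series.

Fix $k$, $L$, $T>0$ and a probe. We call a $C^1$ functional $F:X\to\R$ \emph{readable} if, for all $R,\eps>0$, there exist $N$ and real numbers $\alpha_0,\dots,\alpha_{N-1}$ such that
\begin{equation}\label{eq:readable}
\sup_{I\in\cB_{k,L}}\Bigl\|F-\sum_{i=0}^{N-1}\alpha_i\,h\circ\Phi^I_{iT/N}\Bigr\|_{C^1(B_R)}\le\eps .
\end{equation}
Thus one linear combination of samples of $y$ approximates $F(V(0))$ for all states in $B_R$ and all backgrounds, and the error has a small Lipschitz constant.

\begin{thm}\label{thm:read}
Let $k\in\N$, $L\ge0$ and $T>0$, and let $p$ be $k$-exciting on $[0,T]$.
\begin{enumerate}[(i)]
\item For every $\phi\in\cO$ and $g\in C^\infty(\R)$, the functional $V\mapsto\langle\phi,g(V)\rangle$ is readable.
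\item For $\phi\in L^1$, the functional $V\mapsto\int\phi V\,d\mu$ is readable if and only if $\phi$ belongs to the $L^1$-closure of $\cO+\R c$.
\item If $\cO=L^2$, two solutions with the same output on $[0,T]$ have the same initial state, even if their backgrounds are different elements of $\cB_{k,L}$.
\end{enumerate}
\end{thm}

\subsection{Observer design}

The recorded signal is $y+\nu$, where $\nu$ is a continuous measurement noise. For a given input $u$, an \emph{estimator} is any rule that produces $\hat V(t)\in X$ from an initial guess $\hat V_0\in X$ and the record on $[0,t]$.

\begin{Definition}\label{def:rate}
An estimator \emph{has rate} $\lambda>0$ if, for every $\rho>0$, there is $C_\rho$ such that
\begin{equation}\label{eq:rate}
\|V(t)-\hat V(t)\|_\infty\le C_\rho\Bigl(e^{-\lambda t}\|V(0)-\hat V_0\|_\infty+\sup_{[0,t]}|\nu|\Bigr)
\end{equation}
for all $V(0),\hat V_0\in B_\rho$, all $\nu$ and all $t\ge0$.
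\end{Definition}

Our observer is a copy of the field, corrected at the times $t_n=n\Delta$. Let $\sat$ be the projection of $L^2$ onto its closed ball of radius $2$. Given gains $K_0,\dots,K_{N-1}\in L^2$, set $\hat V(0)=\hat V_0$ and
\begin{equation}\label{eq:observer}
\left\{\begin{aligned}
\partial_t\hat V&=f(\hat V)+u(t)\qquad\text{on }[t_n,t_{n+1}),\\
\hat V(t_{n+1})&=\hat V(t_{n+1}^-)+\Delta\,J\sat(Z_n),\\
Z_n&=\sum_{i=0}^{N-1}K_i\,\bigl(y+\nu-h(\hat V)\bigr)(t_n+i\Delta/N).
\end{aligned}\right.
\end{equation}

\begin{thm}\label{thm:obs}
Let $0<\lambda<\lambda_*$, $k\in\N$ and $L\ge0$. There is $\Delta_0>0$ with the following property. Let $0<\Delta\le\Delta_0$, and let $p$ be any $\Delta$-periodic $k$-exciting probe with $\sup_t\|p(t)\cdot b\|_\infty\le1$. Then there exist $N$, gains $K_0,\dots,K_{N-1}$ and $\delta>0$ such that the observer \eqref{eq:observer} has rate $\lambda$ for every input
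\[
u=I+q\cdot b,\qquad I\in\cB_{k,L},\qquad q\text{ continuous},\quad \sup_t|q(t)-p(t)|\le\delta .
\]
The constants $C_\rho$ do not depend on $I$ or $q$.
\end{thm}

\begin{thm}\label{thm:opt}
The following restrictions apply to all estimators.
\begin{enumerate}[(i)]
\item Whatever the continuous input, no estimator has a rate $\lambda>1$.
\item Suppose that $J$ is symmetric and $\sigma$ is centered. For every $\lambda>\max(\lambda_*,0)$ there is $a>0$ such that, if $u=q\cdot b$ with $q$ continuous and $\sup_t|q(t)|\le a$, no estimator has rate $\lambda$.
\end{enumerate}
\end{thm}

Fix $k$ and $L$. We say that a rate $\lambda>0$ is \emph{attainable by weak probing} if, for every $a>0$, there is a continuous probe $q$ with $\sup|q|\le a$ such that each input $I+q\cdot b$, $I\in\cB_{k,L}$, admits an estimator of rate $\lambda$.

\begin{Corollary}\label{cor:threshold}
\begin{enumerate}[(i)]
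\item Every $\lambda\in(0,\lambda_*)$ is attainable by weak probing. One may use the observer \eqref{eq:observer} and a probe that is a trigonometric polynomial of arbitrarily small $C^k$ norm.
\item Suppose that $H=0$, or that $J$ is symmetric and $\sigma$ is centered. Then no rate above $\lambda_*$ is attainable by weak probing. In particular, some positive rate is attainable if and only if
\[
s\kappa<1 .
\]
\item Let $0<\lambda<\lambda_*$. In the Fr\'echet space of smooth signals $w:[0,\infty)\to\R^{m+1}$ that are bounded with all their derivatives, there is an open dense set of $w$ for which the input $w\cdot b$ admits an observer \eqref{eq:observer} of rate $\lambda$.
\end{enumerate}
\end{Corollary}

We add some comments on the scope of these statements.
\begin{itemize}
\item The usual contraction condition $s\|J\|<1$ is replaced by a condition on $H$. In the setting of Proposition~\ref{prop:V1} no such condition remains: every rate below $1$ is attainable, and no rate above $1$ is.
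\item Convergence is global in $X$, since the gains do not depend on $\rho$. The observer inverts no nonlinear map and has no singular region. It uses the background in its copy of the dynamics, but its gains are the same for all backgrounds in $\cB_{k,L}$.
\item The rate in \cite{APPS} can be tuned at will. Theorem~\ref{thm:opt}(i) shows that this is impossible for the full field. Our hypotheses also differ from those of \cite{APPS}, where $\sigma$ is only smooth and no probe is added.
\item For fixed $N$, the gains solve a finite-dimensional convex problem, namely inequality \eqref{eq:gain} below. We prove that it is feasible for some $N$ by duality. We obtain no bound on $N$, on the gains or on $C_\rho$, and these may be very large for weak probes. We do not decide the endpoint $\lambda=\lambda_*$, and we do not claim optimality for nonsymmetric $J$ with $H\ne0$.
\end{itemize}

\section{Technical preliminaries}\label{sec:prelim}

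\begin{proof}[Proof of Proposition~\ref{prop:V1}]
We have $J^*c=w(b)$ for a bounded measurable function $w$. The space $\cO$ contains $\pi(b)w(b)$ for every polynomial $\pi$. If $\psi(b)\in L^2$ is orthogonal to all of these, then the compactly supported measure $\psi w\,b_*\mu$ has zero moments. Hence it vanishes, and $\psi(b)=0$. So $\cO$ contains every square-integrable function of $b$. In particular it contains each $j(x,\cdot)$, and $J$ vanishes on $\cO^\perp$.
\end{proof}

\begin{Lemma}\label{lem:exciting}
\begin{enumerate}[(i)]
\item The probe \eqref{eq:probe} is $k$-exciting on every interval.
\item Let $p$ be $k$-exciting on $[0,T]$. If $\alpha:[0,T]\to\R$ and $\xi:[0,T]\to\R^{m+1}$ are of class $C^{k+1}$ and $\alpha+\xi\cdot p\equiv0$, then $\alpha\equiv0$ and $\xi\equiv0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Point (i) follows from the classical argument for lacunary series. The series converges in $C^k$. Suppose that $F=\xi\cdot p^{(k)}$ is differentiable at $t_0$. Since $F$ is bounded, $|F(t_0+t)-F(t_0)|\le C|t|$ on $\R$. Take a Schwartz function $\psi$ whose Fourier transform is supported in $(1/2,2)$ and equals $1$ at $1$. With $\omega_n=2^n2\pi/\Delta$, we get
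\[
\int_\R\bigl(F(t_0+t)-F(t_0)\bigr)\,\omega_n\psi(\omega_nt)\,dt=O(2^{-n}).
\]
Only the frequency $\omega_n$ contributes to this integral. For $n\equiv i$ its modulus is therefore $\frac12a\omega_0^k|\xi_i|2^{-n/2}$. Hence $\xi_i=0$ for each $i$.

For (ii), differentiate the identity $k$ times. Every term other than $\xi\cdot p^{(k)}$ is of class $C^1$, so this one is too. For any $t_0$, the function $(\xi(t)-\xi(t_0))\cdot p^{(k)}(t)$ is differentiable at $t_0$, because $p^{(k)}$ is continuous. Thus $\xi(t_0)\cdot p^{(k)}$ is differentiable at $t_0$. It follows that $\xi$ vanishes on a dense set, hence everywhere, and then so does $\alpha$.
\end{proof}

The next lemma is a form of the universal approximation theorem, with the usual proof by duality; compare \cite{Cy}.

\begin{Lemma}\label{lem:dense}
The span of $\{\sigma^{(n)}:n\ge1\}$ is dense in $C^\infty(\R)$.
\end{Lemma}

\begin{proof}
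Let $\Lambda$ be a compactly supported distribution that annihilates this span. The function $t\mapsto\Lambda(\sigma'(\cdot+t))$ is real-analytic and has zero Taylor series at $0$, so it vanishes. Since $\sigma'\in L^1(\R)$, the Fourier transform gives $\widehat{\sigma'}(\omega)\widehat\Lambda(-\omega)=0$. Now $\widehat{\sigma'}(0)>0$, so the entire function $\widehat\Lambda$ vanishes on an interval. Hence $\Lambda=0$.
\end{proof}

The variational equation along a solution $V$ of \eqref{eq:field} is
\begin{equation}\label{eq:var}
\dot v=-v+J\bigl(\sigma'(V(t))\,v\bigr).
\end{equation}
It is well posed both in $X$ and in $L^2$.

\begin{Lemma}\label{lem:invisible}
We have $J\cO^\perp\subset\cO^\perp\cap c^\perp$. If $V(0)\in\cA$ and $u$ takes its values in $\cA$, then $V(t)\in\cA$ for all $t$, and $\cO^\perp\cap c^\perp$ is invariant under \eqref{eq:var}.
\end{Lemma}

\begin{proof}
The inclusion is the adjoint form of $J^*(\cO+\R c)\subset\cO$. By polynomial approximation, $\cA$ is stable under composition with $\sigma$ and $\sigma'$. Hence $f(\cA)\subset\cA$ and $V(t)\in\cA$. Multiplication by $\sigma'(V(t))\in\cA$ is self-adjoint and preserves $\cO$, so it preserves $\cO^\perp$. The last claim now follows from the first.
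\end{proof}

The last lemma provides a Lyapunov function for the hidden dynamics. It is an explicit instance of the circle criterion.

\begin{Lemma}\label{lem:circle}
For each $\beta>\kappa$ there is a scalar product $(\cdot,\cdot)_*$ on $L^2$, whose norm $|\cdot|_*\ge\|\cdot\|_2$ is equivalent to $\|\cdot\|_2$, such that
\[
\bigl(e,H(Se)\bigr)_*\le s\beta\,|e|_*^2\qquad\text{for all }e\in L^2\text{ and all }S\in X\text{ with }0\le S\le s .
\]
\end{Lemma}

\begin{proof}
If $J$ is not symmetric, then $\kappa=\|H\|$ and the usual scalar product works. Otherwise put $Q=(\sqrt\beta+\sqrt{\beta-H})^{-1}$. This operator is self-adjoint, bounded and boundedly invertible. The factorization $H=(\sqrt\beta-\sqrt{\beta-H})Q^{-1}$ gives $HQ^2=2\sqrt\beta\,Q-1$. For $d=Se$ we have $\langle e,d\rangle\ge\|d\|_2^2/s$, so
\[
\langle Qe,QHd\rangle=2\sqrt\beta\,\langle Qe,d\rangle-\langle e,d\rangle
\le2\sqrt\beta\,\|Qe\|_2\|d\|_2-\|d\|_2^2/s\le s\beta\|Qe\|_2^2 .
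\]
Take for $(\cdot,\cdot)_*$ a large multiple of $\langle Q\,\cdot,Q\,\cdot\rangle$.
\end{proof}

\section{The observability mapping}\label{sec:read}

We prove Theorem~\ref{thm:read} by studying the closed linear span of the functionals $h\circ\Phi^I_t$. Throughout this section, $p$ is $k$-exciting on $[0,T]$ and $\cB=\cB_{k,L}$.

Let $\cF$ be the space of $C^\infty$ maps $X\to\R$ that are bounded on every ball, together with their derivatives of each order. It carries the seminorms $\|\cdot\|_{C^n(B_R)}$. Let $\cV$ be the analogous space of maps $X\to X$. We regard elements of $X$ as constant vector fields. By the Leibniz rule, the Lie derivative $\cL_YF(V)=DF(V)Y(V)$ is a continuous bilinear map $\cV\times\cF\to\cF$.

For $g\in C^\infty(\R)$, the map $V\mapsto g(V)$ belongs to $\cV$. Its $n$th derivative is $(v_1,\dots,v_n)\mapsto g^{(n)}(V)v_1\cdots v_n$. Consequently
\[
Y_{a,g}(V)=J\bigl(a\,g(V)\bigr),\qquad F_{\phi,g}(V)=\int_\Omega\phi\,g(V)\,d\mu
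\]
define elements of $\cV$ and $\cF$ that depend continuously on $a\in X$, $\phi\in L^1$ and $g\in C^\infty(\R)$.

\subsection{Generating the visible modes}

\begin{Proposition}\label{prop:lie}
Let $\cZ$ be a closed subspace of $\cF$ that contains $h$ and is invariant under $\cL_{b_0},\dots,\cL_{b_m}$ and $\cL_{Y_{1,\sigma'}}$. Then $F_{\phi,g}\in\cZ$ for all $\phi\in\cO$ and $g\in C^\infty(\R)$.
\end{Proposition}

\begin{proof}
The set $\fg=\{Y\in\cV:\cL_Y\cZ\subset\cZ\}$ is a closed subspace of $\cV$. For a constant field $a'$, the commutator $\cL_{a'}\cL_Y-\cL_Y\cL_{a'}$ is the Lie derivative along $V\mapsto DY(V)a'$. Therefore
\begin{equation}\label{eq:bracket}
a'\in\fg\cap X\ \text{ and }\ Y_{a,g}\in\fg\quad\Longrightarrow\quad Y_{aa',g'}\in\fg .
\end{equation}

\textit{Step 1. Vector fields.} Consider the closed subspace
\[
\cA'=\{a\in X:\ Y_{a,g}\in\fg\text{ for all }g\in C^\infty(\R)\}.
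\]
Repeated use of \eqref{eq:bracket} with $a'=b_0=1$ gives $Y_{1,\sigma^{(n)}}\in\fg$ for all $n\ge1$. By Lemma~\ref{lem:dense}, $1\in\cA'$. Every smooth function is a derivative, so \eqref{eq:bracket} also shows that $\cA'$ is stable under multiplication by elements of $\fg\cap X$. Hence $\cA'$ contains the closed algebra $\mathcal C$ generated by $\fg\cap X$.

If $a\in\mathcal C$, the choice $g=1$ shows that the constant field $Ja$ lies in $\fg$, and thus in $\mathcal C$. So $\mathcal C$ is invariant under $J$, and it contains every $b_i$. We conclude that $\cA\subset\mathcal C\subset\cA'$.

\textit{Step 2. Functionals.} We have $h=F_{c,\mathrm{id}}$ and
\[
\cL_{Y_{a,g}}F_{\phi,\mathrm{id}}=F_{aJ^*\phi,\,g}.
\]
By induction, $F_{\phi,g}\in\cZ$ for all $g$ whenever $\phi=a_nJ^*a_{n-1}J^*\cdots a_1J^*c$ with $n\ge1$ and $a_1,\dots,a_n\in\cA$. The closed span of these functions in $L^2$ is $\cO$, and $\cZ$ is closed.
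\end{proof}

\subsection{Reading with a single probe}

To obtain coefficients that do not depend on the background, we treat all backgrounds at once. Let $\bF$ be the space of bounded families $G=(G^I)_{I\in\cB}$ in $\cF$, with the seminorms $\sup_I\|G^I\|_{C^n(B_R)}$. We identify $\cF$ with the constant families. Define linear operators on $\bF$ by
\[
(U_tG)^I=G^I\circ\Phi^I_t,\qquad (A_tG)^I=\cL_{f+I(t)}G^I,
\]
and let $\cL_{b_i}$ act componentwise. Fix a continuous linear form $\ell$ on $\bF$. For a curve $G:[0,T]\to\bF$, write
\[
[G](t)=\ell(U_tG_t).
\]

\begin{Lemma}\label{lem:split}
If the curve $G$ is of class $C^{k+2}$, then so is $AG:t\mapsto A_tG_t$. If in addition $[G]\equiv0$, then $[\dot G+AG]\equiv0$ and $[\cL_{b_i}G]\equiv0$ for $i=0,\dots,m$.
\end{Lemma}

\begin{proof}
The bounds that define $\cB$ and Taylor's formula show that $t\mapsto(I(t))_{I\in\cB}$ is a $C^{k+2}$ curve in $\ell^\infty(\cB,X)$. By bilinearity, $A$ maps $C^n$ curves to $C^n$ curves for $n\le k+2$.

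Gr\"onwall's lemma, applied to the variational equations of all orders, shows that the set $\{\Phi^I_t:t\in[0,T],\,I\in\cB\}$ is bounded in $\cV$. By the chain rule, the operators $U_t$ are equicontinuous. For a fixed $G\in\bF$ we have
\[
U_tG-U_{t'}G=\int_{t'}^tU_r\Bigl(A_r+\sum_ip_i(r)\cL_{b_i}\Bigr)G\,dr .
\]
This identity holds at each $(I,V)$ and may be differentiated in $V$ under the integral sign. The integrand is bounded in $\bF$, so $t\mapsto U_tG$ is continuous for every $G$. By equicontinuity the integrand is then continuous, and $t\mapsto U_tG$ is of class $C^1$. For a $C^1$ curve $G$ we deduce
\begin{equation}\label{eq:transport}
\frac{d}{dt}[G]=[\dot G+AG]+\sum_{i=0}^mp_i\,[\cL_{b_i}G].
\end{equation}
Since $p\in C^k$, induction on $n$ in \eqref{eq:transport} shows that $[G]\in C^n$ for every $C^n$ curve $G$, as long as $n\le k+1$.

Now let $G$ be of class $C^{k+2}$ with $[G]\equiv0$. The left side of \eqref{eq:transport} vanishes, and each bracket on the right is of class $C^{k+1}$. Lemma~\ref{lem:exciting}(ii) gives the conclusion.
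\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:read}]
\textit{Point (i).} Suppose that $\ell$ annihilates $U_th$ for all $t\in T\mathbb Q\cap[0,T)$. Set
\[
\cZ=\{F\in\cF:\ \ell(U_tF)=0\text{ for all }t\in[0,T]\}.
\]
This is a closed subspace of $\cF$, and it contains $h$ by continuity in $t$.

Let $F\in\cZ$. Lemma~\ref{lem:split}, applied to the constant curve $F$, gives $\cL_{b_i}F\in\cZ$ and $[AF]\equiv0$. Applied to the curves $AF$ and $\cL_{b_0}F$, it gives
\[
[\cL_{b_0}AF]\equiv0,\qquad[A\cL_{b_0}F]\equiv0 .
\]
The derivative of the field $f+I(t)$ in the direction $b_0=1$ is $-1+J\sigma'(V)$. The background thus disappears from the commutator:
\[
\cL_{b_0}A_tF-A_t\cL_{b_0}F=-\cL_{b_0}F+\cL_{Y_{1,\sigma'}}F .
\]
Hence $\cL_{Y_{1,\sigma'}}F\in\cZ$.

Proposition~\ref{prop:lie} now shows that $F_{\phi,g}\in\cZ$ for $\phi\in\cO$. At $t=0$ this gives $\ell(F_{\phi,g})=0$. By the Hahn--Banach theorem, $F_{\phi,g}$ lies in the closed span in $\bF$ of the $U_th$, $t\in T\mathbb Q\cap[0,T)$. Any finite set of such times lies on a grid $\{iT/N\}$, which yields \eqref{eq:readable}.

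\textit{Point (ii).} Readable functionals form a vector space that contains $h$ and is closed for the seminorms $C^1(B_R)$. So sufficiency follows from (i). For necessity, take $I=0$ and $V(0)=0$. Since \eqref{eq:var} is well posed in $L^2$, we can write $D(h\circ\Phi^0_t)(0)=\langle c_t,\cdot\rangle$ with $c_t\in L^2$. By Lemma~\ref{lem:invisible}, $c_t$ is orthogonal to $\cO^\perp\cap c^\perp$, so $c_t\in\cO+\R c$. The norm of $v\mapsto\int\phi v\,d\mu$ on $X$ is $\|\phi\|_1$. Hence \eqref{eq:readable} places $\phi$ within $\eps$ of $\cO+\R c$ in $L^1$.

\textit{Point (iii).} Choose $B_R$ containing both initial states. By (i), their scalar products with any $\phi\in L^2$ differ by at most $2\eps$, for every $\eps>0$.
\end{proof}

\section{Observer convergence}\label{sec:conv}

\subsection{Convergence below the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Choose $\beta>\kappa$ and $\gamma>0$ with $1-s\beta=\lambda+2\gamma$. Let $|\cdot|_*$ be the norm given by Lemma~\ref{lem:circle}, and fix $\eta\in(0,1]$ with $\eta Ms\le\gamma$. The numbers $\eps,\Delta_0\in(0,1]$ will be fixed in Step~4. The letter $C$ denotes constants that depend only on the model, $L$ and $\beta$. In particular they do not depend on $\eps$, $\Delta$, the probe or the gains.

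\textit{Step 1. An absorbing ball that does not depend on the gains.}
We will take $\delta$ small enough that $\|u(t)\|_\infty\le L+2$. Each jump of $\hat V$ has norm at most $2M\Delta$ in $X$, and $\Delta/(1-e^{-\Delta})\le2$. If $V(0),\hat V_0\in B_\rho$ with $\rho\ge1$, variation of constants gives
\[
\|V(t)\|_\infty,\ \|\hat V(t)\|_\infty\le e^{-t}\rho+5M+L+2 .
\]
So for $t\ge\log\rho$ both states lie in $B_R$, where $R=5M+L+3$.

\textit{Step 2. Choice of the gains.}
Since $JP$ is compact, there is an orthogonal projector $\Pi$ onto a finite-dimensional subspace of $\cO$ such that
\begin{equation}\label{eq:Pi}
\|J(P-\Pi)\|\le\eps .
\end{equation}
Let $(\phi_l)$ be an orthonormal basis of its range. Apply Theorem~\ref{thm:read}(i), with $T=\Delta$, to each functional $\langle\phi_l,\sigma(V)\rangle$. After passing to a common grid we obtain coefficients $\alpha_{l,i}$, and we put $K_i=\sum_l\alpha_{l,i}\phi_l$. If the approximations are accurate enough, the mean value inequality gives
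\begin{equation}\label{eq:gain}
\Bigl\|\sum_{i=0}^{N-1}K_i\bigl(h(\Phi^I_{i\Delta/N}V)-h(\Phi^I_{i\Delta/N}V')\bigr)-\Pi\bigl(\sigma(V)-\sigma(V')\bigr)\Bigr\|_2\le\frac\eps2\,\|V-V'\|_\infty
\end{equation}
for all $V,V'\in B_R$ and $I\in\cB_{k,L}$.

Replacing $p$ by $q$ changes the solutions on $[0,\Delta]$ by $O(\delta)$, uniformly in $V\in B_R$ and $I$. By \eqref{eq:var} and Gr\"onwall's lemma, it also changes the derivative of the flow by $O(\delta)$. We choose $\delta$ so that \eqref{eq:gain} holds for every admissible $q$, with $\eps$ in place of $\eps/2$. The class of admissible inputs is invariant under the shift by $t_n$, so this estimate applies on each interval $[t_n,t_{n+1})$.

\textit{Step 3. The error over one period.}
Let $t_n\ge\log\rho$. Put $e=V-\hat V$ and $d=\sigma(V)-\sigma(\hat V)$, and write $e_n,d_n$ for their values at $t_n$. On $[t_n,t_{n+1})$,
\[
\dot e=-e+Jd,\qquad d=Se,\qquad S=\int_0^1\sigma'(\hat V+\vartheta e)\,d\vartheta\in[0,s].
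\]
There $V$, $\hat V$ and their time derivatives are bounded by $2R$. Hence $\|\dot S\|_\infty\le C$ and $\|\ddot e\|_\infty\le C\|e_n\|_\infty$, which gives
\[
\bigl\|e(t_{n+1}^-)-(1-\Delta)e_n-\Delta Jd_n\bigr\|_\infty\le C\Delta^2\|e_n\|_\infty .
\]
Set $\bar K=\sum_i\|K_i\|_2$ and $\nu_n=\sup_{[t_n,t_{n+1}]}|\nu|$. The map $\sat$ is $1$-Lipschitz, and it fixes $\Pi d_n$ because $\|d_n\|_2\le2$. So Step~2 yields
\[
\|\sat(Z_n)-\Pi d_n\|_2\le\eps\|e_n\|_\infty+\bar K\nu_n .
\]
Subtracting the jump, and setting $E_n=(\eps+\Delta)\|e_n\|_\infty+\bar K\nu_n$, we obtain
\begin{equation}\label{eq:step}
e_{n+1}=(1-\Delta)e_n+\Delta J(1-\Pi)d_n+\Delta r_n,\qquad\|r_n\|_\infty\le CE_n .
\end{equation}

\textit{Step 4. Contraction.}
By Lemma~\ref{lem:circle},
\[
|e_n+\Delta(-e_n+Hd_n)|_*^2\le\bigl(1-2(\lambda+2\gamma)\Delta+C\Delta^2\bigr)|e_n|_*^2 .
\]
Also $J(1-\Pi)=H+J(P-\Pi)$. With \eqref{eq:Pi} and \eqref{eq:step}, this gives the first inequality below. The second follows from \eqref{eq:step} and $\|J(1-\Pi)d_n\|_\infty\le Ms\|e_n\|_2$:
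\begin{align*}
|e_{n+1}|_*&\le\bigl(1-(\lambda+2\gamma)\Delta\bigr)|e_n|_*+C_0\Delta E_n,\\
\|e_{n+1}\|_\infty&\le(1-\Delta)\|e_n\|_\infty+\Delta Ms\,|e_n|_*+C_0\Delta E_n .
\end{align*}
Here $C_0$ depends only on the model, $L$ and $\beta$. We now fix $\eps$ and $\Delta_0$ so that $2C_0(\eps+\Delta_0)\le\gamma\eta$. Let $W_n=|e_n|_*+\eta\|e_n\|_\infty$. Since $\eta Ms\le\gamma$ and $\lambda+\gamma\le1$,
\[
W_{n+1}\le\bigl(1-(\lambda+\gamma)\Delta\bigr)W_n+2C_0\Delta E_n\le(1-\lambda\Delta)W_n+2C_0\Delta\bar K\nu_n .
\]
If $n_0$ is the first index with $t_{n_0}\ge\log\rho$, it follows that
\[
W_n\le e^{-\lambda(t_n-t_{n_0})}W_{n_0}+\frac{2C_0\bar K}{\lambda}\sup_{[0,t_n]}|\nu|,\qquad n\ge n_0 .
\]

It remains to cover the first $n_0$ periods and the times between jumps. The maps $f$, $h$ and $\sat$ are globally Lipschitz. So there is $C'$, depending on the gains but not on the input, such that for every $n$
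\[
\sup_{[t_n,t_{n+1})}\|e\|_\infty\le C'\|e_n\|_\infty,\qquad\|e_{n+1}\|_\infty\le C'\bigl(\|e_n\|_\infty+\nu_n\bigr).
\]
Since $n_0$ depends only on $\rho$ and $\Delta$, estimate \eqref{eq:rate} follows.
\end{proof}

\subsection{Optimality of the threshold}

The obstruction comes from solutions in $\cA$ that stay near the origin, where the sigmoid is steepest. The origin may be unstable and need not be hyperbolic. We obtain such solutions by Wa\.zewski's retraction argument \cite{Wa}.

\begin{Lemma}\label{lem:small}
Suppose that $J$ is symmetric and $\sigma$ is centered. For every $r>0$ there is $a>0$ such that, for every continuous input $u:[0,\infty)\to\cA\cap B_a$, equation \eqref{eq:field} has a solution that stays in $\cA\cap B_r$ for all $t\ge0$.
\end{Lemma}

\begin{proof}
Put $\chi(v)=sv-\sigma(v)$. This function is nondecreasing, and $\chi(0)=\chi'(0)=0$. It has no other zero, since $\sigma$ is analytic and bounded. The equation reads
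\[
\dot V=(sJ-1)V-J\chi(V)+u .
\]
Let $E$ be the closure of $\cA$ in $L^2$. As $J$ is continuous from $L^2$ to $X$, we have $JE\subset\cA$. Split $E=E_+\oplus E_\circ\oplus E_-$ according to the positive, zero and negative spectrum of $sJ-1$, and write $V=V_++V_\circ+V_-$. By compactness, $E_+$ is finite-dimensional, and the nonzero spectrum has modulus at least some $\gamma_1>0$. Moreover $E_+=JE_+\subset\cA$.

For $\varrho>0$ and $0<a\le\varrho$, set
\[
\mathcal Q(V)=\|V\|_2^2-2\|V_+\|_2^2,\qquad
\mathcal D=\{V\in\cA:\ \|V_+\|_2\le\varrho,\ \mathcal Q(V)\le\varrho^2\}.
\]
On $\mathcal D$ we have $\|V\|_2\le2\varrho$. Consider solutions that start in the disk $\mathcal D\cap E_+$. They satisfy $\|V(0)\|_\infty\le Ms\varrho$, because the inverse of $J$ on $E_+$ has norm at most $s$. As long as they remain in $\mathcal D$, variation of constants in \eqref{eq:field} gives $\|V\|_\infty\le\Gamma\varrho$, where $\Gamma=2Ms+1$. Let $\zeta=\max_{|v|\le\Gamma\varrho}\chi'(v)$, which tends to $0$ with $\varrho$. Then
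\begin{equation}\label{eq:chi}
\|\chi(V)\|_2\le2\zeta\varrho,\qquad\|\chi(V)\|_2^2\le\zeta\,\langle V,\chi(V)\rangle .
\end{equation}

On the face $\|V_+\|_2=\varrho$ we obtain
\begin{equation}\label{eq:face1}
\frac12\frac{d}{dt}\|V_+\|_2^2\ge(\gamma_1-2M\zeta)\varrho^2-a\varrho .
\end{equation}
Next let $w=V_++V_-$. Since $JV_\circ=V_\circ/s$, we have $\|J(V-2V_+)-V/s\|_2\le(M+1/s)\|w\|_2$. Therefore
\[
\frac12\frac{d}{dt}\mathcal Q(V)=\langle V-2V_+,\dot V\rangle
\le-\gamma_1\|w\|_2^2-\frac1s\langle V,\chi(V)\rangle+\Bigl(M+\frac1s\Bigr)\|w\|_2\|\chi(V)\|_2+2a\varrho .
\]
Fix $\varrho$ so small that $\Gamma\varrho\le r$, $2M\zeta<\gamma_1$ and $(M+1/s)^2\zeta\le2\gamma_1/s$. Young's inequality and \eqref{eq:chi} give
\begin{equation}\label{eq:face2}
\frac12\frac{d}{dt}\mathcal Q(V)\le-\frac1{2s}\langle V,\chi(V)\rangle+2a\varrho .
\end{equation}
On the face $\mathcal Q=\varrho^2$ we have $\|V\|_2\ge\varrho$, and hence $\mu\{|V|\ge\varrho/2\}\ge3/(4\Gamma^2)$. Thus, on that face,
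\[
\langle V,\chi(V)\rangle\ge\frac{3\varrho}{8\Gamma^2}\min_\pm|\chi(\pm\varrho/2)|>0 .
\]
Choose $a$ so small that the right side of \eqref{eq:face1} is positive and that of \eqref{eq:face2} is negative on the face $\mathcal Q=\varrho^2$.

Our solutions start with $\mathcal Q\le0$. They can therefore leave $\mathcal D$ only through the face $\|V_+\|_2=\varrho$, and they cross it transversally. If $E_+=\{0\}$, this face is empty and we are done. Otherwise, suppose that all of them reach it. The first hitting time $t_*$ is then continuous on the disk and vanishes on its boundary. So $V(0)\mapsto V_+(t_*)$ retracts a finite-dimensional disk onto its boundary, which is impossible. Hence some solution stays in $\mathcal D$, and thus in $\cA\cap B_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Suppose that an estimator has rate $\lambda$. We begin with a standard consequence; compare \cite{SW}. Let $V,V'$ be two solutions starting in $B_1$, with outputs $y,y'$. Give the estimator the guess $V'(0)$ and the record $y'$. By \eqref{eq:rate} it returns $V'(t)$. The same record is the output of $V$ with noise $y'-y$. Hence
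\[
\|V(t)-V'(t)\|_\infty\le C_1\Bigl(e^{-\lambda t}\|V(0)-V'(0)\|_\infty+\sup_{[0,t]}|y-y'|\Bigr).
\]
If $\|V(0)\|_\infty<1$, we may take difference quotients in the initial state. Every solution of \eqref{eq:var} in $X$ then satisfies
\begin{equation}\label{eq:linear}
\|v(t)\|_2\le C_1\Bigl(e^{-\lambda t}\|v(0)\|_\infty+\sup_{[0,t]}|\langle c,v\rangle|\Bigr).
\end{equation}

\textit{Point (i).} Take $V(0)=0$. Since $\mu$ is nonatomic, there is an orthonormal sequence $(\psi_n)$ with $|\psi_n|=1$ almost everywhere. Write the solution of \eqref{eq:var} starting from $\psi_n$ as $e^{-t}\psi_n+w_n$. Then $w_n(0)=0$ and
\[
\dot w_n=-w_n+J(\sigma'(V)w_n)+e^{-t}J(\sigma'(V)\psi_n).
\]
The last term is bounded. It tends to $0$ in $L^2$ for each $t$, because $J$ is compact and $\psi_n\rightharpoonup0$. So $w_n\to0$ in $L^2$, locally uniformly in time. Also $\langle c,\psi_n\rangle\to0$. In the limit, \eqref{eq:linear} gives $e^{-t}\le C_1e^{-\lambda t}$ for all $t$, whence $\lambda\le1$.

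\textit{Point (ii).} By (i) we may assume $\kappa>0$. Then $\kappa$ is an isolated eigenvalue of $H$, and the rest of the spectrum lies below $\kappa-\gamma_2$ for some $\gamma_2>0$. Choose $\eps>0$ with
\[
2M\eps\le s\gamma_2,\qquad\lambda_*+M\eps<\lambda,
\]
and then $r\in(0,1)$ with $|\sigma'-s|\le\eps$ on $[-r,r]$. If $\sup|q|$ is small enough, Lemma~\ref{lem:small} provides a solution $V$ that stays in $\cA\cap B_r$.

Let $\psi$ be an eigenvector of $H$ for $\kappa$, with $\|\psi\|_2=1$. It lies in $J\cO^\perp\subset X\cap\cO^\perp\cap c^\perp$. By Lemma~\ref{lem:invisible}, the solution $v$ of \eqref{eq:var} starting from $\psi$ stays in $\cO^\perp\cap c^\perp$. In particular $Jv=Hv$ and $\langle c,v\rangle\equiv0$. The function $z=e^{\lambda_*t}v$ solves
\[
\dot z=s(H-\kappa)z+J\bigl((\sigma'(V)-s)z\bigr).
\]
Write $z=z_1+z_2$, where $z_1$ is the orthogonal projection of $z$ onto $\ker(H-\kappa)$. Then
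\[
\frac12\frac{d}{dt}\bigl(\|z_1\|_2^2-\|z_2\|_2^2\bigr)\ge s\gamma_2\|z_2\|_2^2-M\eps\|z\|_2^2\ge-M\eps\bigl(\|z_1\|_2^2-\|z_2\|_2^2\bigr).
\]
Hence $\|v(t)\|_2\ge e^{-(\lambda_*+M\eps)t}$. This contradicts \eqref{eq:linear} for large $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For (i), fix $\Delta=\Delta_0$ and apply Theorem~\ref{thm:obs} to the probe \eqref{eq:probe} with $a$ small. Its partial sums have $C^k$ norm $O(a)$ and converge uniformly. Take for $q$ a partial sum with $\sup|q-p|\le\delta/2$.

Point (ii) follows from (i) and Theorem~\ref{thm:opt}, since $0\in\cB_{k,L}$.

For (iii), take any $w$ and $k$, and choose $L$ such that $w\cdot b\in\cB_{k,L}$. With $q$ as above, $w+q$ is as close to $w$ in $C^k$ as we wish. Every signal within $\delta/2$ of $w+q$ in the uniform norm admits an observer of rate $\lambda$. So the set of such signals has dense interior.
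\end{proof}

\section{Examples}\label{sec:ex}

We conclude by computing the threshold in four cases, with $c=1$ and $\sigma$ centered. In the first three, the ring is $\R/\pi\mathbb Z$ and the kernels are even convolution kernels. For such an operator $G$, we write $\widehat G_n$ for its eigenvalue on the span of $\cos2n\theta$ and $\sin2n\theta$.

\paragraph{The ring model with two oriented profiles.}
Let $b=(1,\cos2\theta,\sin2\theta)$ and $\widehat J_0\ne0$. Proposition~\ref{prop:V1} gives $\cO=L^2$ and $\lambda_*=1$. The linearization at a homogeneous state shows only the constant mode in the output, and the probe contains only the first harmonic. Nevertheless the observer recovers all harmonics, however many of them satisfy $s\widehat J_n>1$.

\paragraph{The ring model with one oriented profile.}
Let $b=(1,\cos2\theta)$ and $\widehat J_0\ne0$. Then $\cA$ is the algebra of continuous even functions, and $\cO^\perp$ is the space of odd functions. Hence $\kappa=\max(0,\sup_{n\ge1}\widehat J_n)$. Weak probing attains a positive rate if and only if $s\widehat J_n<1$ for all $n\ge1$. This is the counterpart of the requirement in \cite{APPS} that the stimulus change orientation.

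\paragraph{Two identical hypercolumns.}
On two copies of the ring, let
\[
J(V_1,V_2)=(AV_1+BV_2,\ BV_1+AV_2),\qquad\widehat A_0+\widehat B_0\ne0,
\]
and apply the same three profiles to both copies. Then $\cO=\{V_1=V_2\}$ and $\kappa=\max(0,\sup_{n\ge0}(\widehat A_n-\widehat B_n))$. Weak probing attains a positive rate exactly when all antisymmetric modes of the rest state are linearly exponentially stable. If the indicator function of one copy is added as a fourth profile, Proposition~\ref{prop:V1} applies and this restriction disappears.

\paragraph{A spatially uniform probe.}
Let $\Omega=[0,1]$ and $m=0$. Suppose that $J1$ is strictly monotone and that $J^*1\ne0$ almost everywhere. The algebra $\cA$ contains all polynomials in $J1$, and the proof of Proposition~\ref{prop:V1} gives $\cO=L^2$. Here the heterogeneity of the kernel replaces the oriented profiles. One scalar probe and one scalar output suffice to estimate the whole field at every rate below $1$.

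\end{document}
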